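# Reducing Approximate Weighted Model Counting to SAT with Constant-Factor Growth in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing reduces approximate weighted model counting and sampling to SAT, but the hash constraints can destroy the graph structure of the input. We show that this loss is avoidable. Given a CNF formula with factored weights and a tree decomposition of width $t$, we solve both problems within a factor $1+\varepsilon$ in randomized polynomial time, calling a SAT oracle only on formulas of treewidth at most $(3+\eta)t$, for any fixed $\eta>0$. We need neither a MAP oracle nor a bound on the tilt of the factored weights. The queries are assembled from many copies of pieces of the input. We also analyze the usual approach, which conjoins one copy of the input with a hash constraint. When the constraint may depend only on the primal graph and the cell size, we determine the least achievable treewidth for every $n$-vertex graph, up to a factor $O(\log^2 n)$. For a path it is already $n^{2/3}$, up to that factor.

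## 1 Introduction

Approximate counting and sampling take randomized polynomial time given a SAT oracle (Stockmeyer 1983; Jerrum, Valiant, and Vazirani 1986). This theorem underlies hashing-based inference. It does not say, however, that the queries are as simple as the formula being counted.

Chakraborty et al. (2014) raised this issue in their work on weighted counting. They pointed out that solvers for maximum a posteriori (MAP) queries depend on structure such as small treewidth, and that random parity constraints tend to ruin it. They therefore replaced the MAP solver by a SAT solver, at a cost polynomial in the *tilt*, the ratio between the largest and smallest weights of a witness. Their queries still contain dense parity constraints. This leaves a basic question: does approximate counting reduce in polynomial time to satisfiability *at comparable treewidth*?

We prove that it does. Given factored weights and a decomposition of width $t$, our algorithms TreeMC and TreeGen ask only queries of width at most $(3+\eta)t$. This refines Stockmeyer's theorem at every width between $\log n$, where dynamic programming is polynomial, and $n$, where width is no restriction. For example, with decompositions supplied, SAT is solvable in time $2^{o(t)}$ times a polynomial if and only if approximate weighted counting is.

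The natural first attempt is to design a hash function that follows the graph of the formula. We determine how far this can go on each graph, and it is not far enough: on a path, the treewidth grows from $1$ to about $n^{2/3}$.

A second attempt is to hash one separator at a time in a decomposition of logarithmic depth. The errors of the pieces then multiply. Making each piece accurate enough takes polynomially many copies at each level, which gives queries of size $n^{O(\log n)}$. We avoid this by letting each piece be *inaccurate but almost unbiased*. A constant number of copies per level keeps the variance bounded, and the bias becomes polynomially small without further copying. The estimator is monotone, so all its nested maximizations merge into one existential search.

These results are reductions. They do not by themselves improve on the $2^t$ cost of exact dynamic programming, and we report no experiments.

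## 2 Notation and Preliminaries

Let $F$ be a CNF formula over a set $X$ of $n\ge2$ Boolean variables, with witness set $R_F$. A *factored weight function* $w$ is a product of factors. Each factor is an explicit table of nonnegative rationals, indexed by the assignments to its scope. Literal weights are the case of one-variable scopes. We write
$$W=\sum_{x\in R_F}w(x).$$

The *primal graph* $\Gamma$ joins two variables if they share a clause or a factor. A *tree decomposition* is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one.

An *instance* consists of $F$, $w$, and a tree decomposition of $\Gamma$ of width $t$. Its bit length is $N$. If no decomposition is supplied, one within a factor $O(\sqrt{\log t})$ of the optimal width $t$ can be found in polynomial time (Feige, Hajiaghayi, and Lee 2008).

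Throughout, $\varepsilon,\delta\in(0,1)$ and $\log$ has base two. We write $a=e^{\pm\gamma}b$ for $e^{-\gamma}b\le a\le e^\gamma b$. The SAT oracle only answers yes or no.

## 3 Related Work

The counters of Stockmeyer (1983), Ermon et al. (2013), and Chakraborty et al. (2014) hash whole assignments or their independent supports. Chakraborty et al. (2015) remove the dependence on tilt for literal weights by reducing to unweighted counting. Much subsequent work shortens the parity constraints (Ermon et al. 2014; Zhao et al. 2016; Achlioptas and Theodoropoulos 2017; Meel and Akshay 2020). Dell and Lapinskas (2018) give a fine-grained reduction that controls the number of variables and the clause length. These results do not bound the treewidth of a query in terms of that of the input, and we know of no earlier polynomial-time reduction that does.

Several of our ingredients are established:

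- Estimating a sum from minima of exponential ranks is due to Cohen (1997). Our use of limited independence follows Indyk's (2001) work on min-wise hashing.
- Certifying lower bounds on counts through witnesses goes back to Goldwasser and Sipser (1986).
- Hazan, Maji, and Jaakkola (2013) bound partition functions from below by one perturbed MAP query on a replicated model.
- Divide-and-conquer sequential Monte Carlo composes unbiased estimators along a tree (Lindsten et al. 2017).
- Balancing a decomposition at three times its width is due to Bodlaender and Hagerup (1998).
- Allender et al. (2014) relate treewidth to nondeterministic computation with a stack.

Our contribution is a recursive estimator that has polynomial size, is almost unbiased, and can be checked with little local memory.

The hash function in Section 5 uses banded random matrices of the kind studied by Studholme and Blake (2006) and Dietzfelbinger and Walzer (2019).

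## 4 Algorithm

We first write $W$ as a shallow nest of sums and products. We then replace every sum by an estimator built from minima.

A *block tree* is a rooted tree in which each node $v$ has a block $Y_v\subseteq X$ and a boundary $\partial_v\subseteq X\setminus Y_v$, such that:

- the blocks, which may be empty, partition $X$;
- the root has empty boundary, and $\partial_u\subseteq\partial_v\cup Y_v$ for each child $u$ of $v$;
- each clause and each factor is assigned to one node $v$ for which $\partial_v\cup Y_v$ contains its scope.

Let $\varphi_v$ be the product of the factors and clause indicators assigned to $v$. For an assignment $a$ to $\partial_v$, define
$$W_v(a)=\sum_{y\in\{0,1\}^{Y_v}}\varphi_v(a,y)\prod_{u\text{ child of }v}W_u\big((a,y)|_{\partial_u}\big).\tag{1}$$
By distributivity, $W_{\rm root}=W$. Lemmas 2 and 3 construct two kinds of block tree of logarithmic depth.

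### 4.1 TreeMC Algorithm

Suppose the block tree has $\nu$ nodes, each with at most $A$ children, where $A\ge2$. Put $\gamma=\varepsilon/(10\nu)$, and take $q=O(\log(1/\gamma))$ from Lemma 4.

A *rank function* for a block of $b$ variables is chosen as follows. Set $\lambda=b+2q$, and choose a uniformly random polynomial $h$ of degree less than $6q$ over $\mathrm{GF}(2^\lambda)$. For $y\in\{0,1\}^b$ and $z\in\{0,1\}^q$, let
$$\rho(y,z)=2^{q-\lambda}\big(h(y,z)+1\big).$$
Here $(y,z)$ is padded to $\lambda$ bits, and the value of $h$ is read as an integer in $[0,2^\lambda)$. The ranks are positive and $6q$-wise independent.

Let $k_v=\lceil2304/\varepsilon^2\rceil$ at the root and $k_v=9A$ elsewhere. A *seed* for $v$ contains, for each $i\le k_v$, three rank functions $\rho_{i,1},\rho_{i,2},\rho_{i,3}$ for $Y_v$ and one seed $s_{i,u}$ for each child $u$. All of these are independent.

The following procedure is nondeterministic. It uses the conventions $c/0=\infty$ and $c/\infty=0$ for $c>0$.

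```
Algorithm 1: Eval(v, a, s)
 1  total ← 0
 2  for i = 1, ..., k_v:
 3      inv ← 0
 4      for j = 1, 2, 3:
 5          guess y ∈ {0,1}^(Y_v) and z ∈ {0,1}^q
 6          P ← φ_v(a, y)
 7          for each child u of v:
 8              P ← P · Eval(u, (a,y) restricted to ∂_u, s_{i,u})
 9          inv ← inv + ρ_{i,j}(y, z) / P
10      total ← total + 2 / inv
11  return total / k_v
```

The three values of $j$ share the child seeds but make separate guesses. Our estimate $\widehat W_v(a)$ is the largest value that Eval can return. The same seed serves every boundary assignment $a$, and the analysis needs no union bound over these assignments.

For a fixed seed, let $\Psi_\theta$ be a 3-CNF formula stating that some floating-point run of Eval at the root returns at least $\theta$. Appendix B gives the encoding and the constant $c_\eta$ used below.

```
Algorithm 2: TreeMC(instance, ε, δ)
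 1  if t ≤ c_η · log(N/ε): return W, computed by dynamic programming
 2  build a block tree
 3  repeat O(log(2/δ)) times:
 4      draw a seed for the root
 5      find by binary search the largest θ with Ψ_θ satisfiable
 6  return the median of the values found
```

**Theorem 1.** *On every instance, the output $c$ of TreeMC satisfies*
$$\Pr\big[W/(1+\varepsilon)\le c\le(1+\varepsilon)W\big]\ge1-\delta.$$
*Moreover, $c=0$ if and only if $W=0$.*

**Theorem 2.** *Fix $\eta>0$, and consider an instance with a supplied decomposition of width $t$. Relative to a SAT oracle, TreeMC runs in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$. It makes $O_\eta(\log(N/\varepsilon)\log(2/\delta))$ queries and constructs a tree decomposition for each.*

*(a) With the block tree of Lemma 2, every query has width at most $(3+\eta)t$.*

*(b) With the block tree of Lemma 3, every query has width $O_\eta(t)$ and $O_\eta(N^{2+\eta}t^3/\varepsilon^2)$ clauses.*

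All proofs are in the appendix.

### 4.2 TreeGen Algorithm

TreeGen uses the self-reduction of Jerrum, Valiant, and Vazirani (1986). It assigns the variables one at a time, recording its choices as unit clauses, which do not change $\Gamma$. At each step it runs TreeMC on both extensions, with tolerance $\varepsilon'=\varepsilon/(10n)$ and failure probability $\varepsilon'2^{-3N}$. It chooses an extension with probability proportional to its estimate.

**Theorem 3.** *On an instance with $W>0$, TreeGen always returns a witness. For every $x\in R_F$,*
$$\frac{w(x)}{(1+\varepsilon)W}\le\Pr[\text{TreeGen returns }x]\le\frac{(1+\varepsilon)w(x)}{W}.$$
*For fixed $\eta>0$, it runs in time polynomial in $N$ and $1/\varepsilon$, using SAT queries of width at most $(3+\eta)t$.*

### 4.3 Consequences

**Corollary 1.** *Suppose decompositions are supplied with the input. If SAT has a bounded-error algorithm with running time $\tau(t)N^{O(1)}$, for nondecreasing $\tau$, then approximate counting with factored weights has one with running time $\tau(4t)(N/\varepsilon)^{O(1)}$. In particular, either both problems have algorithms with running time $2^{o(t)}$ times a polynomial, or neither does.*

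At logarithmic width, the construction gives an unconditional statement about circuit depth: nonuniform $\mathsf{SAC}^1$ can approximate its own counting class. Gál and Wigderson (1996) proved the corresponding analogue of witness isolation.

**Corollary 2.** *Let $f:\{0,1\}^n\to\mathbb N$ be computed from literals and the constants $0,1$ by an arithmetic circuit of size $s\ge n$ and depth $O(\log s)$, with unbounded sums and binary products. For all $\theta>0$ and $\varepsilon\ge1/s$, there is a Boolean circuit over literals, with unbounded ORs and binary ANDs, that accepts when $f(x)\ge(1+\varepsilon)\theta$ and rejects when $f(x)\le\theta$. It has size $s^{O(1)}$ and depth $O(\log s)$.*

## 5 Hashing a Single Copy

We now consider queries of the conventional form $F\wedge\Phi$.

A *cell family* for $\Gamma$ at scale $m$ is a random CNF formula $\Phi$ over $X$ and any auxiliary variables, whose distribution depends only on $\Gamma$ and $m$. The projection $G$ of its witness set onto $X$ must satisfy:

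1. $\Pr[x\in G]\le8\cdot2^{-m}$ for every $x$;
2. $\Pr[G\cap T\ne\emptyset]\ge1/2$ for every $T\subseteq\{0,1\}^X$ with $|T|\ge2^m$.

These conditions are weaker than pairwise independence, and $m-3$ dense random XORs satisfy them.

Let $\mathrm{hw}(\Gamma)$ be the least $L$ such that each scale $m\in\{0,\dots,n\}$ has a cell family for which the union of $\Gamma$ and the primal graph of $\Phi$ always has treewidth less than $L$. Define
$$f(Z)=\sum_{C\text{ a component of }\Gamma-Z}|C|^2,\qquad \sigma(\Gamma)=\min_{Z\subseteq X}\Big(|Z|+\sqrt{f(Z)}\Big).$$

**Theorem 4.** *For every graph $\Gamma$ on $n\ge2$ vertices,*
$$\Omega\big(\sigma(\Gamma)/\log^2n\big)\le\mathrm{hw}(\Gamma)\le O\big(\sigma(\Gamma)\big).$$
*XOR constraints attain the upper bound. The lower bound holds even if condition 2 is required only for sets defined by unit clauses.*

Deleting $z$ vertices from a path leaves at most $z+1$ components, so $f(Z)\ge(n-z)^2/(z+1)$. Even spacing attains this up to a constant factor. Thus a path has $\sigma=\Theta(n^{2/3})$, and cell families cannot achieve any width bound that depends on $t$ alone. The theorem makes no claim about constraints that use more information about $F$ than its graph.

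## 6 Black-Box Weight Functions

Suppose the weight is $w(x)g(x)$, where $w$ is factored and $g>0$ is available only through an evaluation oracle. Assume we are given $r$ such that $g(x)\le r\,g(x')$ for all witnesses $x,x'$. The case $w\equiv1$ is the setting of Chakraborty et al. (2014). The function $g$ may depend on all variables and contributes nothing to $\Gamma$.

**Theorem 5.** *Fix $\eta>0$. Given an instance of width $t$ and such a bound $r$, counting and sampling for $wg$ can be done within a factor $1+\varepsilon$ using SAT queries of width at most $(3+\eta)t$. The time is polynomial in $N$, $r$, $1/\varepsilon$ and $\log(1/\delta)$, and each algorithm fails with probability at most $\delta$. The sampling guarantee assumes $W>0$ and holds pointwise, conditioned on success.*

## 7 Conclusion

Approximate weighted counting and sampling reduce to SAT with constant-factor growth in the width of a supplied decomposition. Hashing a single copy with constraints chosen from its graph cannot achieve this.

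We leave three questions open. Can the factor $3+\eta$ be lowered to $1+\eta$? Can pathwidth be preserved up to a constant factor? Does the reduction extend to projected counting, where the sums in (1) become overlapping unions?

# APPENDIX

## A Construction of Block Trees

**Lemma 1.** *Given a tree decomposition, nonnegative vertex weights of total at most $\omega$, and an integer $B\ge1$, one can find in polynomial time at most $B$ bags whose removal leaves components of weight at most $\omega/B$.*

*Proof.* Root the tree. Repeatedly choose a lowest bag such that the unmarked vertices occurring in its subtree weigh more than $\omega/B$, and mark those vertices. At most $B$ bags are chosen. Each remaining component lies either among the vertices newly marked below one child of a chosen bag, or among the vertices never marked. Each such set weighs at most $\omega/B$. ∎

**Lemma 2.** *For each fixed integer $d\ge1$, one can construct in polynomial time a block tree with $O(dN)$ nodes, depth $O(d\log N)$, and $A=3$, in which*
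$$|Y_v|\le\lceil(t+1)/d\rceil,\qquad|\partial_v\cup Y_v|\le3(t+1).$$

*Proof.* Duplicate bags so that the decomposition has $O(N)$ nodes and maximum degree three. We recursively split connected pieces $S$ of this tree that have at most two outside neighbors, starting with the whole tree.

If $S$ has at most one outside neighbor, remove a centroid $c$ of $S$. Otherwise, consider the path in $S$ between the two attachment points, and remove its node $c$ nearest to a centroid. There are at most three new pieces, each with at most two outside neighbors. A new piece larger than $|S|/2$ must contain the centroid and avoid the path. It then has one outside neighbor and is halved in the next step. The depth is therefore $O(\log N)$.

Let $\partial_S$ be the union of the bags of the outside neighbors, and let $Y_S=\mathrm{bag}(c)\setminus\partial_S$. The bags containing a given variable stay in one piece until one of them is removed. The variable enters a block at that step, and lies in the boundary of every later piece in which it occurs. So the blocks partition $X$. The boundary of a child lies in $\mathrm{bag}(c)\cup\partial_S=Y_S\cup\partial_S$, which has size at most $3(t+1)$.

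Every scope is a clique and hence lies in some bag. Assign it to the step that removes that bag.

Finally, split each block into $d$ nearly equal parts arranged along a path. Each part has the old boundary and the preceding parts as its boundary. The last part receives the clauses, factors and children. ∎

**Lemma 3.** *For each fixed integer $B\ge2$, one can construct in polynomial time a block tree with $O(n\log n)$ nodes, depth at most $\log_Bn$, $A=4B$, and $|\partial_v\cup Y_v|\le12B(t+1)$.*

*Proof.* Each node has a nonempty interior $I$, and its boundary $\partial$ is the set of outside neighbors of $I$ in $\Gamma$. The root has $I=X$.

Give weight $1/|I|$ to each vertex of $I$ and $1/|\partial|$ to each vertex of $\partial$. Apply Lemma 1 with $4B$ bags to $\Gamma[I\cup\partial]$. This removes a set $Z$ of at most $4B(t+1)$ vertices and leaves components of weight at most $1/(2B)$. Merge components into groups as long as two groups each weigh at most $1/(2B)$. At most $4B$ groups remain, each of weight at most $1/B$.

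The block is $Z\cap I$. Each group $U$ that meets $I$ gives a child with interior $U\cap I$, of size at most $|I|/B$. The child's boundary lies in both $(Z\cap I)\cup\partial$ and $Z\cup(U\cap\partial)$. By induction, its size is at most
$$4B(t+1)+|\partial|/B\le8B(t+1).$$
Interiors at one depth are disjoint, which bounds the number of nodes. Assign each nonempty scope to the deepest node whose interior it meets, and empty scopes to the root. ∎

## B Analysis of TreeMC

We begin with a single sum.

**Lemma 4.** *For $0<\gamma\le1/10$ there is $q=O(\log(1/\gamma))$ with the following property. Let $P:\{0,1\}^b\to\mathbb R_{\ge0}$ have sum $S$. For three independent rank functions, put*
$$M_j=\min_{y,z}\frac{\rho_j(y,z)}{P(y)},\qquad\widehat S=\frac2{M_1+M_2+M_3}.$$
*Then $\mathsf E\widehat S=e^{\pm\gamma}S$ and $\mathsf E\widehat S^2\le3S^2$.*

*Proof.* If $S=0$, then $\widehat S=0$. Otherwise scale so that $S=1$. A union bound gives $\Pr[M_j\le s]\le s$ for all $s\ge0$.

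Fix $0\le s\le q$, and let $p_{y,z}=\Pr[\rho_j(y,z)\le sP(y)]$. Then
$$sP(y)2^{-q}-2^{-\lambda}\le p_{y,z}\le sP(y)2^{-q}.$$
Consequently $\sum p_{y,z}\in[s-2^{-q},s]$ and $\sum p_{y,z}^2\le q^22^{-q}$.

By $6q$-wise independence, the inclusion–exclusion expansions of $\Pr[M_j>s]$ and $\prod(1-p_{y,z})$ agree through order $6q$. The Bonferroni inequalities place both quantities between the partial sums of orders $6q-1$ and $6q$. They therefore differ by at most
$$s^{6q}/(6q)!\le(e/6)^{6q}\le2^{-q}.$$
Also, $\big|\prod(1-p_{y,z})-e^{-\sum p_{y,z}}\big|\le\sum p_{y,z}^2$. Hence
$$\big|\Pr[M_j>s]-e^{-s}\big|\le(q^2+2)2^{-q}.$$
By monotonicity, the error for every $s\ge0$, including $s>q$, is at most $\kappa=(q^2+3)2^{-q}$.

Let $H$ be the distribution function of $M_1+M_2+M_3$, and let $H_0$ be that of a sum of three independent standard exponentials. Replacing one summand at a time gives $|H-H_0|\le3\kappa$. Both functions are at most $s^3$. With $s_0=(3\kappa)^{1/3}$, it follows that
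$$|H(s)-H_0(s)|\le\min(s^3,s_0^3).$$
Now
$$\mathsf E\widehat S=\int_0^\infty\frac{2H(s)}{s^2}\,ds,\qquad\mathsf E\widehat S^2=\int_0^\infty\frac{8H(s)}{s^3}\,ds.$$
For $H_0$, whose density is $s^2e^{-s}/2$, these integrals equal $1$ and $2$. Integrating the error bound gives
$$|\mathsf E\widehat S-1|\le3s_0^2,\qquad\mathsf E\widehat S^2\le2+12s_0.$$
Choose $q$ so that $s_0\le\gamma/12$. ∎

The next lemma holds for arbitrary nonnegative functions $\varphi_v$. Let $\nu_v$ be the number of block-tree nodes in the subtree of $v$.

**Lemma 5.** *With exact arithmetic, for every $v$ and $a$,*
$$\mathsf E\widehat W_v(a)=e^{\pm\gamma\nu_v}W_v(a),\qquad\operatorname{Var}\widehat W_v(a)\le\frac9{k_v}\big(\mathsf E\widehat W_v(a)\big)^2.$$
*For every seed, $\widehat W_v(a)=0$ if and only if $W_v(a)=0$.*

*Proof.* We use induction from the leaves. For $i\le k_v$, define
$$P_i(y)=\varphi_v(a,y)\prod_u\widehat W_u\big((a,y)|_{\partial_u}\big),\qquad S_i=\sum_yP_i(y),$$
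where child $u$ uses seed $s_{i,u}$.

The output of Eval is nondecreasing in each value returned by a child, and distinct calls make separate guesses. An optimal run may thus maximize each child call and then minimize each term in line 9. Therefore
$$\widehat W_v(a)=\frac1{k_v}\sum_i\widehat S_i,$$
where $\widehat S_i$ is the estimator of Lemma 4 for $P_i$. The $\widehat S_i$ are independent and identically distributed. Since $\widehat S_i=0$ exactly when $S_i=0$, the claim about zero follows by induction.

For fixed $y$, the factors of $P_i(y)$ are independent. The inductive hypothesis and (1) give
$$\mathsf ES_i=e^{\pm\gamma(\nu_v-1)}W_v(a).$$
The rank functions at $v$ are independent of $P_i$. Applying Lemma 4 conditionally on $P_i$ gives $\mathsf E\widehat S_i=e^{\pm\gamma}\mathsf ES_i$. This proves the claim about the mean.

Each child has $k_u=9A$, so
$$\mathsf E[P_i(y)^2]\le(1+1/A)^A\big(\mathsf EP_i(y)\big)^2\le e\big(\mathsf EP_i(y)\big)^2.$$
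The values $P_i(y)$ may be correlated across $y$. Minkowski's inequality nevertheless gives
$$\sqrt{\mathsf E[S_i^2]}\le\sum_y\sqrt{\mathsf E[P_i(y)^2]}\le\sqrt e\;\mathsf ES_i.$$
Using Lemma 4 again,
$$\mathsf E[\widehat S_i^2]\le3\,\mathsf E[S_i^2]\le3e^{1+2\gamma}(\mathsf E\widehat S_i)^2\le10(\mathsf E\widehat S_i)^2.$$
Averaging $k_v$ independent copies proves the variance bound. ∎

**Finite precision.** In the unrolled program, the body of the inner loop at a node of depth $\ell$ occurs
$$3k_{\rm root}(27A)^\ell\tag{2}$$
times. For either block tree this is polynomial in $N/\varepsilon$.

For fixed guesses, the output is an expression tree of polynomial size $M$. It uses only addition, multiplication and division of nonnegative numbers. Represent $0$ and $\infty$ exactly, and use $p$-bit mantissas otherwise. No indeterminate form occurs, because ranks are positive and Eval always returns a finite value.

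Measure error by the absolute logarithm of the ratio to the exact value. The error after an operation is at most the sum of the errors of its operands, plus $O(2^{-p})$. The total is thus $O(M2^{-p})$. Some $p=O_\eta(\log(N/\varepsilon))$ makes this at most $\varepsilon/8$ for every run, and hence for the maximum over runs. Positive finite intermediate values have polynomially bounded logarithms, so $O(p)$ exponent bits suffice.

**Lemma 6.** *The formula $\Psi_\theta$ can be constructed in polynomial time, together with a tree decomposition of width*
$$\max_v\big(|\partial_v\cup Y_v|+O(|Y_v|+q+p)\big),$$
*where the implied constant is absolute.*

*Proof.* Unroll each activation of Eval into a straight-line program whose steps are bit guesses, binary gates and calls. Its registers hold $a,y,z$, a constant number of floating-point values, and workspace.

Horner's rule with shift-and-add field multiplication evaluates a rank in $O(q\lambda^2)$ steps with $O(\lambda)$ workspace. A floating-point operation takes $O(p^2)$ steps and $O(p)$ workspace. Clauses and tables are evaluated by scanning them. Hash coefficients and table entries are hard-wired and occupy no registers. The number of register bits is therefore within the claimed bound.

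Introduce a variable for each guess and gate, and encode each gate by clauses of length at most three. A callee uses the caller's variables for its argument and keeps them throughout its activation. Its result consists of fresh variables, which the caller then holds. At the root, append a comparison with $\theta$ and assert its outcome.

For each activation, form a path with one bag per step. The bag contains the variables currently held and those introduced by that step. Attach the last bag of a callee to the bag of the call.

Every clause lies in a bag. Within an activation, each variable occupies an interval of the path. Caller and callee share only arguments and results, and both bags at the attachment contain these. Hence this is a tree decomposition. ∎

**Proof of Theorem 1.** By Lemma 5, the root estimate has mean $e^{\pm\varepsilon/10}W$. By Chebyshev's inequality, its relative deviation from the mean exceeds $\varepsilon/8$ with probability at most
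$$\frac{9\cdot64}{k_{\rm root}\,\varepsilon^2}\le\frac14.$$
Otherwise, the total logarithmic error, including rounding, is at most
$$\varepsilon/10+\varepsilon/7+\varepsilon/8<\ln(1+\varepsilon).$$
Taking the median reduces the failure probability to $\delta$. The claim about zero follows from Lemma 5. ∎

**Proof of Theorem 2.** If $t\le c_\eta\log(N/\varepsilon)$, exact dynamic programming takes $2^tN^{O(1)}$ time, which is polynomial. Otherwise, Lemma 6 constructs each query in polynomial time, and each binary search takes $O(p)$ queries.

For (a), Lemmas 2 and 6 give width
$$3(t+1)+O(t/d)+O_d(\log(N/\varepsilon)).$$
Choose $d$ so that the middle term is at most $\eta t/2$. Then choose $c_\eta$ large enough that the total is at most $(3+\eta)t$.

For (b), choose $B$ with $\log_B108\le\eta/2$. Since $t>c_\eta\log(N/\varepsilon)$, the width and the parameters $q,\lambda,p$ are all $O_\eta(t)$. By (2), each loop body occurs at most
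$$3k_{\rm root}(108B)^{\log_Bn}=O(n^{1+\eta/2}/\varepsilon^2)$$
times. One copy of every loop body contributes $O_\eta(Nt^3\log N)$ clauses in total. Multiplying these bounds gives the result. ∎

## C Analysis of TreeGen and the Consequences

**Proof of Theorem 3.** By Theorem 1, an extension of weight zero is never chosen. Every positive assignment weight lies in $[2^{-N},2^N]$, so every positive conditional probability $\alpha$ is at least $2^{-3N}$.

Put $\delta'=\varepsilon'2^{-3N}$. TreeGen chooses the corresponding extension with probability between
$$(1-2\delta')(1+\varepsilon')^{-2}\alpha\quad\text{and}\quad(1+\varepsilon')^2\alpha+2\delta'.$$
Both bounds are $e^{\pm5\varepsilon'}\alpha$. Each step uses fresh randomness, so multiplying over the $n$ steps gives $e^{\pm\varepsilon/2}w(x)/W$. The resource bounds follow from Theorem 2(a). ∎

**Proof of Corollary 1.** Use Theorem 2(a) with $\eta=1$, and amplify the SAT algorithm so that all queries are answered correctly with high probability. Conversely, an approximate count decides satisfiability. ∎

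**Proof of Corollary 2.** By padding with the constant $1$, arrange the circuit in $O(\log s)$ layers so that each non-input gate has the form
$$g=\sum_{g',g''}c(g,g',g'')\,g'g''.$$
Here $g',g''$ range over the preceding layer, and the coefficients are nonnegative integers at most $s$.

Take a complete binary block tree of the same depth. Each internal block holds two gate names and passes one to each child as its boundary. Let $\varphi_v$ be the corresponding coefficient, or zero for invalid names. At the root, $g$ is the output gate. At a leaf, $\varphi_v$ is the value of the named input. Then (1) computes $f(x)$.

Fix a seed, with tolerance $\varepsilon/3$. For each activation of Eval, each argument, and each floating-point value, create a Boolean gate stating that some run returns that value. Arguments, guesses and values have $O(\log s)$ bits, so there are polynomially many such gates.

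A non-root activation makes constantly many guesses and calls. Its gate is therefore an OR of polynomially many ANDs, each of constantly many child gates. At a leaf, it is a literal or a constant. At the root, add the $k_{\rm root}$ terms along a balanced binary tree, again with one gate per possible value. Accept if some attainable value exceeds $(1+\varepsilon/3)\theta$.

This circuit has polynomial size and depth $O(\log s)$. By the proof of Theorem 1, it is correct on each promised input with probability at least $3/4$. Take the majority over $O(n)$ seeds, using a monotone circuit of logarithmic depth (Valiant 1984). A union bound gives seeds that work for all promised inputs. ∎

**Proof of Theorem 5.** TreeMC detects the case $W=0$. Otherwise let $\pi(x)=w(x)/W$ on $R_F$, and let $\pi'$ be the output distribution of TreeGen with tolerance $\varepsilon/6$.

The desired count is $W\,\mathsf E_\pi g$. We have $\mathsf E_{\pi'}[g^2]\le r(\mathsf E_{\pi'}g)^2$. Thus $O(r/\varepsilon^2)$ samples estimate $\mathsf E_{\pi'}g$ within a factor $1+\varepsilon/6$ with probability $7/8$. Multiply this by an estimate of $W$ with the same guarantee. The total factor is at most $(1+\varepsilon/6)^3\le1+\varepsilon$, and medians raise the confidence to $1-\delta$.

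To sample, first obtain a witness $x_0$. Repeatedly draw $x$ from $\pi'$ and accept it with probability $g(x)/(r\,g(x_0))$, which lies in $[r^{-2},1]$. Stop after $\lceil r^2\ln(1/\delta)\rceil$ trials. Conditioned on acceptance, the output distribution is proportional to $\pi'g$. It is therefore within a factor $(1+\varepsilon/6)^2$ of the target. ∎

## D Analysis of Single-Copy Hashing

Theorem 4 follows from the next two lemmas.

**Lemma 7.** $\mathrm{hw}(\Gamma)=O(\sigma(\Gamma))$.

*Proof.* Let $Z$ attain $\sigma=\sigma(\Gamma)$. Partition $X$ into *groups*: the components of $\Gamma-Z$ and the singletons of $Z$. Summing over groups gives $n\le\sum_C|C|^2\le\sigma^2$.

*Construction.* For $m\le3$, use the empty formula. Otherwise put
$$R=m-3,\qquad\ell=\lceil14\sigma+2\log n\rceil+5=O(\sigma).$$
The constraint is $Hx=\beta$ over $\mathrm{GF}(2)$, with $R$ rows and uniform $\beta$. If $R\le2\ell$, take $H$ uniformly random. Both conditions then follow from pairwise independence.

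If $R>2\ell$, give each group $C$ an independent uniform position $\pi_C\in\mathbb Z_R$. Its variables have independent uniform coefficients in the *window* of rows $\pi_C,\dots,\pi_C+\ell-1$, and zero coefficients elsewhere. Condition 1 holds because $\beta$ is uniform.

*Width.* Process the groups in order of position, using auxiliary variables for running parities. At most $2\ell$ rows are unfinished at any time: those of the current window, and the first $\ell$ rows. Take bags consisting of $Z$, the current group and the current parities. This gives width $O(\sigma)$. In the dense case the same bound holds in any order.

*Information in a set of coordinates.* To prove condition 2, we may assume $|T|=2^m$. Let $P$ be uniform on $T$. Fix an order of $X$ and define $s_v(x)=-\log P(x_v\mid x_{<v})$. Write $s_U=\sum_{v\in U}s_v$, so that $s_X(x)=m$. For each fixed $U\subseteq X$,
$$\mathsf E_{x\sim P}\big[P(x_U)2^{s_U(x)}\big]=\sum_{x\in T}P(x_U)\prod_{v\notin U}P(x_v\mid x_{<v})\le1.\tag{3}$$
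Indeed, for fixed $x_U$, the products sum to at most one.

Since $u\log^2(1/u)<3/2$ on $(0,1]$, we have $\mathsf E[s_v^2]\le3$. Cauchy–Schwarz then gives $\mathsf E\sum_Cs_C^2\le3\sigma^2$.

*Random positions spread this information evenly.* For fixed $x$, put
$$V_j=\sum_Cs_C(x)\big(\mathbf 1[\pi_C<j]-j/R\big),\qquad0\le j\le R.$$
For $j\le R/2$, the process $V_j/(1-j/R)$ is a mean-zero martingale with variance at most $\sum_Cs_C(x)^2$. Apply Doob's maximal inequality, use reflection for $j\ge R/2$, and average over $x$. This yields
$$\Pr\Big[\max_j|V_j|>7\sigma\Big]\le6/49<1/8.$$
Call $x$ *good* for the chosen positions if $\max_j|V_j|\le7\sigma$. In that case every cyclic interval $I$ satisfies
$$\sum_{C:\,\pi_C\in I}s_C(x)\ge|I|-14\sigma.\tag{4}$$

*Second moment.* Let $K$ count the good $x\in T$ with $Hx=\beta$. Then $\mathsf EK\ge7$.

For $x,y\in T$, let $J(x,y)$ be the set of rows outside the windows of all groups on which $x$ and $y$ differ. Given the positions, $\Pr[Hx=Hy=\beta]=2^{|J(x,y)|-2R}$. Hence, for independent $x,y\sim P$,
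$$\mathsf E[K^2]\le64\,\mathsf E\big[\mathbf 1[x\text{ good}]\,2^{|J(x,y)|}\big].$$
In the last expectation, $J=\emptyset$ contributes at most $1$. The case $J=\mathbb Z_R$, which means $x=y$, contributes at most $1/8$.

Any other possible $J$ consists of $i\ge1$ cyclic intervals separated by gaps of length at least $\ell$. The positions whose windows meet $J$ form $i$ disjoint intervals of total length $|J|+i(\ell-1)$. Let $U$ contain the variables of the groups at those positions.

The event $J(x,y)=J$ implies $y_U=x_U$. For good $x$, (4) gives
$$s_U(x)\ge|J|+i(2\log n+4).$$
By (3), applied with the positions fixed, this $J$ contributes at most $(16n^2)^{-i}$. There are at most $n^{2i}$ sets with $i$ intervals, so these cases contribute at most $1/15$ in total. Therefore
$$\Pr[K>0]\ge\frac{(\mathsf EK)^2}{\mathsf E[K^2]}\ge\frac{49}{64(1+1/8+1/15)}>\frac12.\qquad∎$$

**Lemma 8.** $\sigma(\Gamma)=O(\mathrm{hw}(\Gamma)\log^2n)$, *even if condition 2 is required only for subcubes.*

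*Proof.* Suppose every scale has a cell family admitting decompositions with bags of size at most $L$. Put $B=\lceil98\ln(32(n+1))\rceil$.

Start with $Z=\emptyset$. As long as adding at most $BL$ vertices to $Z$ reduces $f(Z)$ to less than half its value, add them. Since $f$ is an integer at most $n^2$, this stops with $|Z|=O(BL\log n)$. Write $f=f(Z)$. We have
$$f(Z\cup Z')\ge f/2\quad\text{for all }Z'\subseteq X\text{ with }|Z'|\le BL.\tag{5}$$
It remains to prove $\sqrt f=O(L\sqrt B)$. We may assume $f>0$.

*A random subcube.* Form $D\subseteq X$ by including each component of $\Gamma-Z$ independently with probability $1/2$. Let $m$ be a most likely value of $|D|$, which has probability at least $1/(n+1)$. Condition on $|D|=m$. Let $T$ be the subcube with free variables $D$ and independent uniform values elsewhere.

Fix a formula $\Phi$ from the cell family at scale $m$, with projected witness set $G$. We bound the probability that $T$ meets $G$.

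*Covering $G$ by products.* Give each vertex of a component $C$ of $\Gamma-Z$ weight $|C|$, and all other vertices weight zero. Apply Lemma 1 to the combined graph of $\Gamma$ and $\Phi$. This removes a set $Z'$ of at most $BL$ vertices and leaves components of weight at most $f/B$.

Partition $X$ into parts $X_i$: its intersections with these components, and the singletons of $Z'\cap X$. Once an assignment to $Z'$ is fixed, the components are constrained separately. Thus $G$ is a union of at most $2^{BL}$ nonempty product sets $Q=\prod_iQ_i$ over these parts.

Put $v_i=\sum_C|C\cap X_i|^2$. Each part arising from a component has $v_i\le f/B$. By (5), the values $v_i$ of these parts sum to at least $f/2$. Therefore
$$\sum_i\sqrt{v_i}\ge\sqrt{fB}/2.$$

*One product.* Write $\mu$ for density in the relevant cube. Fix $Q$, and put
$$m_i=-\log\mu(Q_i),\qquad d_i=|D\cap X_i|,\qquad\Lambda_Q=\sum_i|d_i-m_i|.$$
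Before conditioning, $d_i$ is symmetric about its mean. Khintchine's inequality therefore gives
$$\mathsf E|d_i-m_i|\ge\mathsf E|d_i-\mathsf Ed_i|\ge\frac{\sqrt{v_i}}{2\sqrt3}.$$
Hence $\mathsf E\Lambda_Q\ge2\Delta$, where $\Delta=\sqrt{fB}/14$.

Changing the choice for one component $C$ changes $\Lambda_Q$ by at most $|C|$. McDiarmid's inequality gives
$$\Pr[\Lambda_Q<\Delta]\le e^{-2\Delta^2/f}=e^{-B/98}.$$
After conditioning on $|D|=m$, this probability is at most $1/32$.

Given $D$, the fixed values of $T$ are independent across parts. Since $\sum_id_i=m$,
$$\Pr[T\cap Q\ne\emptyset\mid D]\le\prod_i\min(1,2^{d_i-m_i})=\sqrt{2^m\mu(Q)}\;2^{-\Lambda_Q/2}.\tag{6}$$

*All products.* Partition $G$ into sets $G_Q\subseteq Q$. When $\Lambda_Q\ge\Delta$, use (6) to bound the probability of meeting $G_Q$. Otherwise use the union bound $2^m\mu(G_Q)$. Summing over $Q$, with $\xi=2^m\mu(G)$, gives
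$$\Pr[T\cap G\ne\emptyset]\le\xi/32+2^{BL-\Delta/2}\sqrt\xi.$$

Finally, average over $\Phi$. Condition 1 gives $\mathsf E\xi\le8$, so condition 2 implies
$$1/2\le1/4+\sqrt8\cdot2^{BL-\Delta/2}.$$
Thus $\Delta\le2BL+7$, and $\sqrt f=O(L\sqrt B)$. We conclude that
$$\sigma(\Gamma)\le|Z|+\sqrt f=O(L\log^2n).\qquad∎$$
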